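# Detectability thresholds in dynamic networks whose community strength fluctuates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of the detectability transition in a dynamic network when the density and contrast of its communities vary at random between snapshots. For two groups in the sparse dynamic stochastic block model, the transition splits in two. Whether snapshots can be clustered better than chance depends only on the strongest snapshots, however rare. This transition is smeared, and we find its essential singularity with the exact constant. Whether a history of $T$ snapshots on $n$ nodes can be labeled consistently depends on how $T$ grows with $n$. Provided sufficiently weak snapshots occur, this is possible in polynomial time up to $T=n^{\alpha-o(1)}$, and impossible for any algorithm beyond $n^{\alpha+o(1)}$. The exponent $\alpha$ is the zero of a moment Lyapunov exponent of an explicit random recurrence.

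---

Real networks are not equally informative at all times. Activity comes in bursts, groups mix more on some days than on others, and measurements go missing. Yet the theory of detectability in dynamic networks mostly assumes that all snapshots have the same parameters.

That theory begins with Ghasemian, Zhang, Clauset, Moore and Peel [1], who extended the static threshold [2–4] to communities whose members come and go. They used a branching process, sent $n$ and $T$ to infinity with no condition on their relative size, and left time-varying parameters open. Later work covers short histories [5], persistent edges [6], large degrees [7] and a fixed number of correlated layers [8]. Reference [5] remarks that with time-varying parameters it is unclear what the threshold should mean. The matching of group names across time has been studied as a question of identifiability [9] and of aligning consecutive partitions [10].

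Here we draw the parameters of each snapshot at random. Averaging the branching process of [1] suggests that the mean signal should matter, but this is wrong in both directions. Rare strong stretches make communities visible however small the mean is. Rare weak stretches erase the correspondence between earlier and later groups however large the mean is. We determine both effects exactly at bounded degree.

Both mechanisms have counterparts in physics. The first is Lifshitz's rare-region argument [11], which smears the transition of layered magnets [12]. The second resembles the weak links of randomly layered superfluids [13], and our exponent is of Kesten's type [14]. Our algorithm uses self-avoiding paths, as in [3, 4, 8, 15]. Our impossibility proof starts from information percolation [16, 17]. In its standard form that method loses a constant factor in the signal for sparse block models, which would give the wrong exponent. The main technical step is an adaptive version that removes this loss, even over distances at which the network is no longer a tree.

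## I. A fluctuating stochastic block model

Each node $u\in[n]$ has a label $x_u(t)=\pm1$ at times $1\le t\le T$. Labels start uniformly at random. At each step a node keeps its label with probability $\eta\in(0,1)$, and otherwise redraws it. We call a pair $(u,t)$ a *site*. Given the labels, edges are independent, with

$$\Pr[A_{uv}(t)=1\mid x]=\frac{c_t}{n}\bigl(1+\lambda_t x_u(t)x_v(t)\bigr).$$

The pairs $(c_t,\lambda_t)$ are i.i.d., with $0\le c_t\le\bar c$ and $|\lambda_t|\le1$. All parameters are known to the observer. Write

$$\theta_t=c_t\lambda_t^2,\qquad \zeta=\eta^2,\qquad \theta_c=\frac{1-\zeta}{1+\zeta},$$

and let $\theta_{\max}$ be the essential supremum of $\theta_t$. For constant parameters, the threshold of [1] is $\theta=\theta_c$. We also need

$$\tilde\theta_t=2c_t\Bigl(1-\sqrt{1-\lambda_t^2}\Bigr)=\theta_t\bigl(1+O(\lambda_t^2)\bigr),\qquad \theta_t\le\tilde\theta_t\le2\theta_t .$$

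For an estimate $\hat x$, let $o_t=\frac1n\sum_u\hat x_u(t)x_u(t)$. Define

$$Q=\max_{\hat x}\,\mathbb E\Bigl|\frac1T\sum_t o_t\Bigr|,\qquad Q_{\rm loc}=\max_{\hat x}\,\mathbb E\,\frac1T\sum_t|o_t| .$$

The first is the overlap of [1], which allows one permutation of the group names for the whole history. The second allows a new permutation at each time.

Below, $C$ denotes constants that do not depend on $n$.

## II. The detectability thresholds in fluctuating networks

Let $K_{tt'}=\zeta^{|t-t'|}$ for $t,t'\in\mathbb Z$. For an interval $I$, set $\theta_t=0$ outside $I$ and let $\Theta=\mathrm{diag}(\theta_t)$. Let $\rho(I)$ be the largest eigenvalue of $M=\Theta^{1/2}K\Theta^{1/2}$, and put

$$G_I=\sum_{r\ge0}(K\Theta)^rK .$$

The $r$th term adds up the squared correlations along paths with $r$ spatial edges. It is the branching process of [1], with the time retained as a type.

The inverse of $K$ is tridiagonal, and $(\zeta^{-1}-\zeta)(K^{-1}-\Theta)$ is the random Schrödinger operator

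$$(Hh)_t=d_th_t-h_{t-1}-h_{t+1},\qquad d_t=2+(\zeta^{-1}-\zeta)(\theta_c-\theta_t).\tag{1}$$

Let $H_I$ be its restriction to $I$. Let $\Delta(I)=\det H_I$ if $H_I$ is positive definite, and $\Delta(I)=0$ otherwise. Thus $\Delta_L=\Delta([1,L])$ follows

$$\Delta_L=d_L\Delta_{L-1}-\Delta_{L-2},\qquad\Delta_0=1,\quad\Delta_{-1}=0,$$

until it first fails to be positive, and is zero from then on. Fischer's determinant inequality makes $\mathbb E\Delta_L^s$ submultiplicative in $L$. We can therefore define

$$\Psi(s)=\lim_{L\to\infty}\frac1L\log\mathbb E\Delta_L^s=\inf_L\frac1L\log\mathbb E\Delta_L^s,\qquad \alpha=\sup\{s>0:\Psi(s)<0\}.\tag{2}$$

If $\theta_{\max}>\theta_c$, then some $\Delta_L$ vanishes with positive probability, so $\alpha>0$. By Jensen's inequality, $\Psi<0$ on $(0,\alpha)$. If also $\Pr[\theta_t<\theta_c]>0$, then runs of weak snapshots show that the convex function $\Psi$ is finite and tends to infinity. In that case $\alpha$ is its unique positive zero.

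**Theorem 1 (snapshots).** *Let $n,T\to\infty$ at any relative rate. If $\theta_{\max}<\theta_c$, then $Q_{\rm loc}\to0$. If $\theta_{\max}>\theta_c$, then $\liminf Q_{\rm loc}>0$.*

*Suppose that $p=\Pr[\theta_t=\theta_{\max}]\in(0,1)$, and rescale the $c_t$ by a common factor so that $\theta_{\max}=(1+\epsilon)\theta_c$. As $\epsilon\downarrow0$, each of $\liminf Q_{\rm loc}$, $\limsup Q_{\rm loc}$ and $\alpha$ equals*

$$\exp\left[-(1+o(1))\,\frac{\pi\eta\log(1/p)}{(1-\eta^2)\sqrt\epsilon}\right].\tag{3}$$

**Theorem 2 (histories).** *Let $\theta_{\max}>\theta_c$, and let $T=n^{\tau+o(1)}$ tend to infinity.*

*(a) If $\tau<\alpha$, a polynomial-time algorithm achieves $\liminf\mathbb E|\frac1T\sum_t o_t|\ge Q_0$, where $Q_0>0$ does not depend on $\tau$.*

*(b) If $\tau>\alpha$ and $\Pr[\tilde\theta_t<\theta_c]>0$, then $Q\to0$.*

The extra hypothesis in (b) holds whenever snapshots can be missing, or can have $\theta_t<\theta_c/2$. The exponent itself involves only $\theta_t$.

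We will use three facts about these matrices.

**(F1)** *If $\rho(I)<1$ and $I=[i,j]$, then $G_I(i,j)\ge(\zeta^{-1}-\zeta)/\Delta(I)$.*

Here $H_I$ is positive definite, so its inverse has nonnegative entries. The column $g=G_I(\cdot,j)$ is nonnegative and solves $Hg=(\zeta^{-1}-\zeta)e_j$. Hence $H_Ig|_I\ge(\zeta^{-1}-\zeta)e_j$. Finally, $(H_I^{-1})_{ij}=1/\Delta(I)$.

**(F2)** *If $\rho(I)\le1-\kappa$, then $G_I(t,t')\le C\kappa^{-1}e^{-\kappa|t-t'|/C}$, with $C=C(\eta,\bar c)$.*

The $r$th term is at most $C^{r+1}\zeta^{|t-t'|/2}$, and for $r\ge1$ it is at most $C\rho^{r-1}$. Split the sum at a small multiple of $|t-t'|$.

**(F3)** *If $h$ is positive and bounded on $\mathbb Z$ and $Hh\ge0$, then $\rho(I)\le1$. If also $a\notin I$ and $h_{a-1}=h_a=h_{a+1}=1$, then $G_I(a,t)\le h_t/\theta_c$.*

Applying $K$ gives $h\ge K\Theta h$. In the second case it gives $h\ge K\Theta h+\theta_cKe_a$, which we iterate.

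### A. Information percolation

Consider a window $[a,b]$ of length $L=O(\log n)$ with given parameters, and observe the snapshots strictly inside it. Choose $a'\in[a,b]$. Times before $a'$ form the *buffer*, and the rest form the *core*.

Let $\mathcal A$ consist of $N$ sites at one time $t_0$. Let $\mathcal B$ consist of all sites at the times in a set $B\subseteq\{a,b\}\setminus\{t_0\}$. It may also contain one core site on a node that $\mathcal A$ does not use. Draw hidden uniform signs $\sigma_A$ and $\sigma_B$. Reveal the labels in $\mathcal A$ multiplied by $\sigma_A$, and those in $\mathcal B$ multiplied by $\sigma_B$. Let $\mathcal I$ be the mutual information between $S=\sigma_A\sigma_B$ and everything observed.

Fix $\delta>0$. Let $G^+$ be $G_{(a,b)}$ computed with $(1+\delta)\tilde\theta_t$ in the buffer and $(1+\delta)\theta_t$ in the core.

**Lemma 1.** *If $N\sum_{t=a'}^bG^+(t_0,t)\le n^{1-\kappa}$ for a fixed $\kappa>0$, then, uniformly in the parameters,*

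$$\mathcal I\le N\sum_{t\in B}G^+(t_0,t)+o(1).$$

*Proof.* Fix large constants $D\ge4\bar c$ and $R$. At each time, give each pair of nodes an *opportunity* with probability $D/n$. An opportunity $e$ becomes an edge with probability $(c_t/D)(1+\lambda_t\sigma_e)$, where $\sigma_e$ is the product of its end labels. This generates the model. We reveal the opportunities, which are independent of the labels. We also join consecutive sites of each node by *temporal edges*.

*Two moves.* To *resolve* an opportunity or temporal edge with probability $\phi$ is to replace it by an exact observation of $\sigma_e$ with probability $\phi$, and by nothing otherwise. In the first case we call it *open*.

We use the strong data-processing inequality [16, 18]. Suppose the channel $\sigma_e\to Y$ has squared maximal correlation at most $\phi$ for every input law, and let $Z$ denote the other observations. Then $I(S;Y\mid Z)\le\phi\,I(S;\sigma_e\mid Z)$. So resolving $e$ with probability $\phi$ cannot decrease $\mathcal I$ on average.

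If $\sigma_e$ has mean $\mu$, the squared correlation for an opportunity is at most

$$\frac{c_t}{D-2c_t}\cdot\frac{\lambda_t^2(1-\mu^2)}{1+\lambda_t\mu}\le\tilde\phi_t:=\frac{\tilde\theta_t}{D-2c_t}.$$

The *crude move* resolves an opportunity with probability $\tilde\phi_t$.

For the *tree move*, take a set $U$ of nodes spanned by a tree of core opportunities. Suppose every other observation involving their core sites is an exact product of two signs. The tree and the temporal edges together form a tree on those sites.

Condition on the outcomes of the tree opportunities, which are independent of each other and of $S$. The products $\sigma_e$ on the tree of sites are then independent. Their means $b_e$ equal $\eta$ on temporal edges, and equal $\lambda_t$ or $-c_t\lambda_t/(D-c_t)$ on opportunities. Averaging over the outcome gives

$$\mathbb Eb_e^2=\phi_t:=\frac{\theta_t}{D-c_t}\ge\frac{\tilde\phi_t}3 .$$

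Now compare an experiment in which these sites carry i.i.d. uniform labels $x'$, and each tree edge reports its product through a binary symmetric channel of correlation $b_e$. Given the reports $J$, choose signs $g$ with $g_yg_z=J_{yz}$ and $g=1$ at a root. Then $gx'$ is independent of $J$ and has the conditional law above. Exact products of $gx'$ and of $x'$ determine each other. The two experiments therefore carry the same information about $S$.

A symmetric channel can be resolved with probability $b_e^2$. So we may make the core labels of $U$ i.i.d., resolve its temporal edges with probability $\zeta$, and resolve its tree opportunities with probability $\phi_t$, all independently.

*The exploration.* First resolve all buffer opportunities crudely. The same change of signs, rooted at each $(u,a')$, then makes the buffer labels i.i.d. and resolves their temporal edges with probability $\zeta$.

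Next, while some unprocessed node has a core site joined to $\mathcal A$ by open edges, take that node as a *center*. Grow a breadth-first tree of depth $R$ from it, using core opportunities among unprocessed nodes. Resolve crudely all other unresolved opportunities touching this ball, make the tree move, and call the ball's nodes processed. Abort as soon as more than $N_1=n^{1-\kappa/2}$ nodes would have been examined.

Suppose the exploration ends without aborting, and the open cluster of $\mathcal A$ misses $\mathcal B$. Flipping $\sigma_A$ and that cluster preserves the prior and all observations, and it flips $S$. The final information is then zero. Hence

$$\mathcal I\le\log2\cdot\Pr[\text{abort, or an open path joins }\mathcal A\text{ to }\mathcal B].\tag{4}$$

*Few edges of a path are crude.* Fix a self-avoiding path $\gamma$ of sites that starts in $\mathcal A$ and has $r$ spatial steps. Condition on its opportunities being present, and run the exploration with its edges forced open whenever they are resolved.

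A *visit* is a maximal stretch of $\gamma$ on one node within the core. Let $j$ count the visits to nodes already visited. Let $X$ count the nodes of $\gamma$ that a search enters through an opportunity outside $\gamma$. Call a node *bad* if it is entered in this way or is visited more than once.

Deleting the buffer and the crude edges cuts $\gamma$ into pieces. We claim that each crude core edge $uv$ adjoins a piece that has a bad node or at least $R$ spatial steps.

Suppose not, and let $uv$ have been resolved with the ball containing $u$. In the piece at $u$, the edge from each node to its parent belongs to $\gamma$, and hence to the piece. So this piece contains the center, and $u$ has depth less than $R$. Therefore $v$ lies in the same ball, and its piece also contains the center. The center is then visited twice, a contradiction.

Thus, if all its edges are resolved, $\gamma$ has at most $2(r/R+X+2j)$ crude core edges. Each costs a factor of at most 3 relative to $\phi_t$. The probability that $\gamma$ is present and open in the unforced exploration is therefore at most

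$$\zeta^{\#\text{temporal steps}}\prod_{\rm buffer}\frac{D\tilde\phi_t}n\prod_{\rm core}\frac{D\phi_t}n\;\cdot\;9^{r/R+2j}\;\mathbb E\,9^X,\tag{5}$$

where the products run over spatial steps.

At most $N_1$ nodes are examined, so $X$ is dominated by a binomial with $N_1L(r+1)$ trials and success probability $D/n$. Hence $\mathbb E9^X\le(1+o(1))^{r+1}$. Every resolved core opportunity touches a processed site, so an open path makes $O(N_1L)=o(n)$ visits. Summing over the node chosen at each spatial step, with weight 81 for a repeat, thus gives a factor $(1+o(1))n$ per step.

For $D$ and $R$ large in terms of $\delta$, the expected number of open paths from $\mathcal A$ to time $t$ is now at most $(1+o(1))NG^+(t_0,t)$. Paths to the extra site of $\mathcal B$ lose a factor of order $n$ and contribute $o(1)$.

The same bound shows that the expected number of centers is $O(n^{1-\kappa})$. Opportunities between unprocessed nodes have not been examined, so each ball has conditional expected size at most $(1+DL)^R$. By Markov's inequality, aborting has probability $o(1)$. Now (4) gives the lemma. ∎

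In our applications, all labels at time $a$ are revealed up to a hidden sign, and so are all labels at time $b$. Reveal the earlier and later labels with the same respective signs. By the Markov property and sign symmetry, these labels and the outside edges add nothing about $S$. So if sites $y$ and $z$ are revealed with different hidden signs, Pinsker's inequality gives

$$\mathbb E\bigl|\mathbb E[x_yx_z\mid\text{all snapshots}]\bigr|\le\sqrt{2\mathcal I}.\tag{6}$$

The mean square of an overlap is at most the average of the left side over pairs of the sites involved.

As a first application, take $\mathcal A=\{(u,t)\}$ and no buffer. Let $\mathcal B$ consist of $(v,t)$ and all sites at times $t\pm W$. With $\delta=\kappa/2$, Lemma 1 and (F2) show that for every estimator, given the parameters,

$$\rho\bigl((t-W,t+W)\bigr)\le1-\kappa\quad\Longrightarrow\quad\mathbb E|o_t|\le C\kappa^{-1}e^{-\kappa W/C}+o(1).\tag{7}$$

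Since $\rho\le\theta_{\max}\|K\|=\theta_{\max}/\theta_c$, this proves the first claim of Theorem 1.

### B. Barriers

We now prove Theorem 2(b). Fix $s\in(\alpha,\tau)$, so that $\Psi(s)>0$. Call a time *quiet* if $d_t\ge2+\nu$ even when $\theta_t$ is replaced by $(1+\nu)\tilde\theta_t$. By hypothesis, quiet times have positive probability for some $\nu>0$. We take $\delta\le\nu$.

We first find a block of bounded length that attenuates the signal by a factor $y$ and has probability at least $y^{-s}$. We have $\mathbb E\Delta_L^s\ge e^{L\Psi(s)}$ and $\Delta_L\le(\zeta+\zeta^{-1})^L$. A dyadic decomposition gives, for each large $L$, a number $z$ with

$$\Pr[\Delta_L\ge z]\ge z^{-s}e^{L\Psi(s)}/(CL).$$

In particular, $z\to\infty$ with $L$.

On this event, choose a subinterval $J=[i,j]$ maximizing $\Delta(J)$. By Cramer's rule,

$$(H_J^{-1})_{ii}\le1,\qquad(H_J^{-1})_{jj}\le1,\qquad(H_J^{-1})_{ij}\le1/z.\tag{8}$$

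By stationarity there is a length $m$ such that, for $J=[1,m]$, the matrix $H_J$ is positive definite and satisfies (8) with probability at least $z^{-s}e^{L\Psi(s)}/(CL^3)$.

Require also that times $0$ and $m+1$ be quiet, and set $y=\nu z/2$. Define

$$h_{-1}=h_0=1,\qquad h_{m+1}=h_{m+2}=1/y,\qquad h|_J=H_J^{-1}(e_1+e_m/y).$$

Then $h>0$, and $Hh=0$ on $J$. By (8), $h_1\le1+1/(yz)$ and $h_m\le(1+\nu/2)/y$. So for large $L$ we have $Hh>0$ at both quiet times.

Fix $L$ so large that this holds, $y>1$, and the event has probability at least $2y^{-s}$. Positive definiteness and the two strict inequalities persist under small perturbations. So for small enough $\delta$, with probability at least $y^{-s}$, the construction also works for $(1+\delta)\theta_t$ and gives $h\le1/\delta$. We then call $[0,m+1]$ a *good block*.

Two consecutive quiet times play the same role for $(1+\delta)\tilde\theta_t$, with $J$ empty and $y=1+\nu$. Because $h$ is flat at both ends of each block, these functions can be rescaled and concatenated.

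A *barrier* is a buffer of $\lceil\beta\log n\rceil$ quiet pairs followed by $\lceil\log n/\log y\rceil$ good blocks. It has length $O(\log n)$ and probability at least $n^{-s-C\beta}$. Choose $\beta>0$ with $s+C\beta<\tau$. Then two uniformly random times are separated by a barrier with probability $1-o(1)$.

Let $a$ and $b$ be the times just before and just after a barrier, and extend $h$ by constants. With $\kappa=\beta\log(1+\nu)$, (F3) gives

$$G^+(a,t)\le Cn^{-\kappa}\ \text{ in the core},\qquad G^+(a,b)\le Cn^{-1-\kappa}.$$

Apply Lemma 1 with $\mathcal A$ all sites at time $a$ and $\mathcal B$ all sites at time $b$. It gives $\mathcal I\to0$, and (6) gives $Q\to0$. ∎

## III. Inference of the model

The algorithm clusters short strong stretches, which we call islands. It then matches their group names across the gaps between them. There are polynomially many gaps, so each step must be very reliable. We say that an event holds *reliably* if it fails with probability $O(n^{-A})$ for any prescribed $A$. The exponent of the running time may depend on $A$.

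### A. Sums over paths

Fix an interval $I$ of length $O(\log n)$ and two times $a,b$. A path $\gamma$ now consists of distinct nodes $v_0,\dots,v_r$ and times $t_1,\dots,t_r\in I$, with $r=O(\log n)$. Set $t_0=a$, $t_{r+1}=b$ and $\chi_{uv}(t)=A_{uv}(t)-c_t/n$. Define

$$Y_\gamma=\prod_{i=0}^r\eta^{|t_{i+1}-t_i|}\prod_{i=1}^r\lambda_{t_i}\chi_{v_{i-1}v_i}(t_i),\qquad X_\gamma=x_{v_0}(a)\,Y_\gamma\,x_{v_r}(b).$$

Averaging over edges and then over labels gives

$$\sum_{|\gamma|=r}\mathbb EX_\gamma=(1+o(1))\,n\,[(K\Theta)^rK]_{ab}.\tag{9}$$

Sums of the $Y_\gamma$ can be computed by color coding [19], as in [15]. Each random coloring gives an unbiased estimate in polynomial time, bounded by $n^{O(1)}\sum|Y_\gamma|$. Since $\mathbb E\sum|Y_\gamma|\le n^{O(1)}$, polynomially many colorings reliably give error $n^{-2}$, which is negligible below.

The union of several paths is a multigraph on nodes, in which edges at different times are distinct.

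**Lemma 2.** *Fix $m$, and consider $m$-tuples of paths with connected union.*

*(i) The sum of $|\mathbb E\prod_iX_{\gamma_i}|$ over tuples whose union has $e$ edges and $j$ independent cycles is at most $n^{1-j}(\log n)^{C(1+j)}\max(\rho(I),\frac12)^e$.*

*(ii) If $\rho(I)\le1-\delta$, the sum over tuples whose union is a tree is at most $nG_I(a,b)(\log n)^C$.*

*Both bounds remain true if some factors $X_{\gamma_i}$ are replaced by their means.*

*Proof.* Given the labels, the $\chi$'s are independent, and

$$\mathbb E[\chi_{uv}(t)^i\mid x]=\frac{c_t}n\bigl(w_i+w_i'\lambda_tx_u(t)x_v(t)\bigr),\qquad|w_i|,|w_i'|\le1,\quad w_1=0.$$

(i) Call a node *key* if it ends a path or has degree at least three. There are $k=O(m+j)$ key nodes, joined by $k-1+j$ segments. Each path uses a segment entirely or not at all.

Condition on the labels of the key nodes, and bound the powers of $\eta$ at those nodes by 1. When we average over a segment's inner nodes, only the all-$w$ and all-$w'$ terms survive. If the segment is used once, the all-$w'$ term supplies a second copy of its weights $\lambda$ and $\eta$. If it is used more often, the weights already occur at least twice.

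A segment of length $r$, summed over its inner nodes and times, therefore contributes at most

$$\frac2n\,\mathbf 1^{\mathsf T}\Theta(K\Theta)^{r-1}\mathbf 1\le\frac{2\bar c\,|I|}{n}\,\rho^{r-1}.\tag{10}$$

The key nodes can be chosen in at most $n^k$ ways. There are $(\log n)^{C(1+j)}$ choices for the skeleton, the segment lengths, and the ends and segments of each path. Multiplying gives (i).

(ii) If the union is a tree, the products $\sigma_e$ on its spatial and temporal edges are independent. Moreover, $x_{v_0}(a)x_{v_r}(b)$ is the product of the $\sigma_e$ along $\gamma$. So the expectation factorizes over edges. A temporal edge used $i\ge1$ times gives $\mathbb E(\eta\sigma_e)^i\le\zeta$. A spatial edge gives $|\mathbb E(\lambda_t\sigma_e\chi_e)^i|\le\theta_t/n$.

Order the paths so that each partial union is connected. The first contributes at most $nG_I(a,b)$. Each later path meets the earlier ones in a subpath, which can be chosen in $O(\log^2n)$ ways. It adds at most two pendant paths, each contributing $O(\log n)$ by (10).

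Finally, $\mathbb EX_\gamma$ is exactly the product of $\zeta$ and $\theta_t/n$ along $\gamma$. A replaced factor thus supplies the required bound on every edge that the remaining factors do not use. ∎

**Lemma 3 (linking).** *Let $\rho(I)\le1-\delta$. Suppose we are given $f_u=\xi_ux_u(a)$ and $g_u=\xi'_ux_u(b)$, where the signs $\xi_u,\xi'_u$ have means $\beta,\beta'$ and are independent of each other and of everything else. If $(\beta\beta')^2\,nG_I(a,b)\ge n^\kappa$ for a fixed $\kappa>0$, then the sign of $\beta\beta'$ can be found reliably in polynomial time.*

*Proof.* Let $\mu=nG_I(a,b)$. Let $F=\sum f_{v_0}Y_\gamma g_{v_r}$, summed over paths with $r\le C\log n$. For large $C$, (9) gives $\mathbb EF=(1+o(1))\beta\beta'\mu$.

Terms on disjoint node sets are independent. So in the expansion of $\mathbb E(F-\mathbb EF)^{2m}$, only tuples with at least two paths in every component survive. The noise signs contribute factors of size at most 1. By Lemma 2, each component contributes at most $\mu(\log n)^C$. The moment is therefore at most $\mu^m(\log n)^C$.

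By Markov's inequality, $F$ is within half of its mean except with probability $n^{-\kappa m+o(1)}$, and $m$ is arbitrary. ∎

### B. Clustering and linking the islands

**Lemma 4 (islands).** *Let $J$ have fixed length $L_0$ and $\rho(J)\ge1+\delta$, where $\delta\le\frac12$. From the snapshots in $J$, a polynomial-time algorithm produces a time $a\in J$ and an estimate of $x(a)$ with the following properties.*

*(i) $\Pr[\,|o_a|\ge\delta^2/(CL_0^6)\,]\ge\frac12$ for large $n$, with $C=C(\bar c)$.*

*(ii) For each $\kappa>0$, reliably $|o_a|\ge n^{-\kappa}$.*

*Proof.* Assign each edge at random to one of four classes. It is a *main* edge with probability $1-\delta/3$. Otherwise it is equally likely to be a *test* edge, an arc $u\to v$, or an arc $v\to u$. The arcs are kept for later use.

In proving that an event is reliable, we may treat the four classes as independent given the labels, and we may allow arcs $u\to u$. The density of the true law with respect to this idealized law has bounded second moment, since each pair contributes a factor $1+O(n^{-2})$ and each loop $1+O(n^{-1})$. The Cauchy–Schwarz inequality then transfers the conclusion.

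From now on $\rho$, $M$ and $\Theta$ refer to the main edges, so $\rho\ge1+\delta/2$. Choose $r=O(\log n)$ with $\rho^r\ge n^2$, and choose $a$ to maximize $(M^{r+1})_{aa}$. Then

$$\rho^{r+1}/L_0\le(M^{r+1})_{aa}=\theta_a[(K\Theta)^rK]_{aa}\le\rho^r\theta_a .$$

In particular, $\theta_a\ge1/L_0$.

Take $b=a$ and write $x=x(a)$. Let $P_{uv}$ be the sum of $Y_\gamma$ over paths of length $r$ from $u$ to $v$. By (9), $x^{\mathsf T}Px$ has mean at least $(1-o(1))n\rho^r/(\bar cL_0)$. By Lemma 2(i), its $2m$th central moment is at most $n^m\rho^{2mr}(\log n)^C$. So it reliably exceeds half its mean.

Next, $\|P\|_F^2$ is the sum of $X_\gamma X_{\gamma'}$ over pairs of paths with common ends. In its $m$th power, each component either contains a cycle or is a tree. In a tree, paired paths coincide, which saves a factor $\rho^r\ge n^2$. Lemma 2(i) therefore gives $\mathbb E\|P\|_F^{2m}\le\rho^{2mr}(\log n)^C$.

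For $m=1$, only unions with exactly one cycle contribute at order $\rho^{2r}$. These consist of a common beginning, two disjoint middle parts and a common end. Summing (10) over the lengths of the common parts gives $\mathbb E\|P\|_F^2\le CL_0^4\delta^{-2}\rho^{2r}$.

Hence the ratio $\Lambda=x^{\mathsf T}Px/(n\|P\|_F)$ exceeds $\delta/(CL_0^3)$ with probability at least $2/3$. It also reliably exceeds any fixed negative power of $n$.

Some column $y$ of $P$, normalized so that $\|y\|^2=n$, has $|\langle y,x\rangle|\ge\Lambda n$. Clipping it at $\pm2/\Lambda$ changes this by at most $\Lambda n/2$. The clipped vector is $\int_0^{2/\Lambda}(1_{y>z}-1_{y<-z})\,dz$. So one of the at most $n^2$ vectors $f$ obtained by thresholding a column has $|\langle f,x\rangle|\ge\Lambda^2n/4$.

To select one, compute $\sum_{u<v}f_uf_v\chi^{\rm test}_{uv}(a)$ for each candidate, where $\chi^{\rm test}$ is the centered indicator of a test edge. By Bernstein's inequality, these sums are reliably all within $n^{2/3}$ of $\delta c_a\lambda_a\langle f,x\rangle^2/(18n)$. Since $c_a|\lambda_a|\ge1/L_0$, we can choose a candidate whose squared overlap is within $O(n^{-1/3})$ of the best. Finally, replace its zeros by random signs. ∎

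The arcs turn this estimate $\hat x$ into the independent noisy labels that Lemma 3 needs. Let $f_u$ be a random sign with mean

$$\frac{\operatorname{sign}\lambda_a}{\log^2n}\sum_v\hat x_v\Bigl(1\{u\to v\text{ at time }a\}-\frac{\delta c_a}{9n}\Bigr).$$

This reliably lies in $[-1,1]$, and we clip it otherwise. Up to an error $n^{-\omega(1)}$ in total variation, the idealized law gives $f_u=\xi_ux_u(a)$, with conditionally independent signs of mean

$$\beta=\frac{\delta c_a|\lambda_a|\,o_a}{9\log^2n}.$$

Although $\beta$ is random, it takes at most $n+1$ values. Generate the $\xi_u$ from independent uniform variables and take a union bound over these values. Then Lemma 3 applies, and $\beta$ has the sign of $o_a$.

*Proof of Theorem 2(a).* Since $\theta_{\max}>\theta_c$, there are $L_1$ and $\delta_1\le\frac12$ such that $\rho([1,L_1])\ge1+\delta_1$ with positive probability. Cut time into blocks of length $L_1$, and declare each block with this property an island. By Lemma 4(i), these islands contribute at least a constant $Q_0>0$ to $\mathbb E\frac1T\sum_t|o_t|$. This proves the second claim of Theorem 1. It remains to align their signs.

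Fix $s\in(\tau,\alpha)$. Some $L$ has $\mathbb E\Delta_L^s<1$, and $\Delta_L$ is continuous in the $\theta_t$. So for a small $\delta\le\delta_1$, the determinants $\Delta'$ computed with $(1-3\delta)\theta_t$ satisfy $\sum_L\mathbb E(\Delta'_L)^s<\infty$. Choose $\kappa>0$ with $s(1-\kappa)>\tau$. By Markov's inequality and a union bound, with probability $1-o(1)$,

$$\Delta'(I)\le n^{1-\kappa}\quad\text{for every interval }I\subseteq[1,T].\tag{11}$$

Take a large constant $L_0\ge L_1$. Keep adding disjoint islands of length $L_0$ with $\rho\ge1+\delta$ until no more fit. With probability $1-o(1)$, all the remaining gaps have length $O(\log n)$.

A gap $I$ of length at least $L_0$ has $\rho(I)\le1+2\delta$. To see this, cut $M$ into diagonal blocks of length $L_0$, each of norm below $1+\delta$, and average over the position of the cuts. The average has entries $M_{tt'}(1-|t-t'|/L_0)_+$, so it differs from $M$ by $O(1/L_0)$ in norm.

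In such a gap, keep each edge with probability $1-3\delta$, which makes $\rho(I)\le1-\delta$. In shorter gaps, discard all edges. Let $a$ and $b$ be the chosen times of the two neighboring islands. In both cases $nG_I(a,b)\ge n^\kappa/C$. For long gaps this follows from (F1) and (11), and for short gaps from $G_I=K$.

By Lemma 4(ii), reliably $|\beta|,|\beta'|\ge n^{-\kappa/8}$. Lemma 3 then finds the sign of $o_ao_b$ reliably, and hence for all consecutive islands at once. Flip the islands' estimates accordingly, and guess at random at all other times. The expected overlap is at least $Q_0-o(1)$. ∎

## IV. The onset of detectability, and missing snapshots

We now prove (3). Let

$$\ell=\frac{\pi\eta}{(1-\eta^2)\sqrt\epsilon},$$

so that the smallest value of $d_t$ is $2-(\pi/\ell)^2$. The claim is that all three quantities equal $p^{(1+o(1))\ell}$. Fix a small $\nu>0$ and let $\epsilon\to0$.

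*Lower bounds.* A run of $L_0=\lceil(1+\nu)\ell\rceil$ strongest snapshots has probability $p^{L_0}$. The test vector $\sin(\pi t/(L_0+1))$ shows that $H$ is not positive definite on this run, even after $\theta$ is divided by $1+\nu\epsilon$. So the run has $\rho\ge1+\nu\epsilon$, and Lemma 4(i) gives $\liminf Q_{\rm loc}\ge\epsilon^Cp^{L_0}$. Also,

$$\mathbb E\Delta_{L_0}^s\le(1-p^{L_0})(\zeta+\zeta^{-1})^{sL_0},$$

so $\alpha\ge p^{L_0}/(CL_0)$.

*Upper bounds.* Call a time *weak* if $\theta_t\le(1-\nu)\theta_{\max}$. Let $p_\nu$ be the probability of not being weak, so that $p_\nu\downarrow p$ as $\nu\downarrow0$. Put $\ell'=\lfloor(1-\nu)\ell\rfloor$. We claim that if every $\ell'$ consecutive times in $I$ include a weak one, then

$$\rho(I)\le1/(1+\nu\epsilon).\tag{12}$$

Multiply $\theta$ by $1+\nu\epsilon$, and count all times outside $I$ as weak. Then $d_t\ge2\cos\omega$ everywhere, for an $\omega$ with $\omega\ell'\le(1-\nu/2)\pi$. At weak times, $d_t\ge2+\nu/C$.

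Set $h=1$ at weak times. Between consecutive weak times, interpolate by a multiple of $\cos\omega(t-t_{\rm mid})$, where $t_{\rm mid}$ is their midpoint. This $h$ is positive and bounded, and $Hh\ge0$ between weak times. Next to a weak time, $h=1+O_\nu(\omega)$, so $Hh\ge0$ at weak times too. Now (F3) gives (12).

A window of radius $W=\lceil\epsilon^{-3}\rceil$ violates the hypothesis of (12) with probability at most $2Wp_\nu^{\ell'}$. By (7),

$$\limsup Q_{\rm loc}\le2Wp_\nu^{\ell'}+e^{-\epsilon^{-2}/C_\nu}.$$

By the Harris inequality, $[1,L]$ satisfies that hypothesis with probability at least $(1-p_\nu^{\ell'})^L$. On this event, (F1) and (F2) give $\Delta_L\ge(\nu\epsilon/C)\,e^{\nu\epsilon L/C}$. Hence $\Psi(s)\ge s\nu\epsilon/C-2p_\nu^{\ell'}$, and so $\alpha\le Cp_\nu^{\ell'}/(\nu\epsilon)$.

Letting $\nu\to0$ completes the proof of Theorem 1. ∎

As an example, take the constant-parameter model of [1] and lose each snapshot independently with probability $q\in(0,1)$. By Theorem 1, the threshold for $Q_{\rm loc}$ stays at $c\lambda^2=\theta_c$, however large $q$ is. But $\alpha$ tends to zero there. So for each $\tau>0$, there is a range of signal above $\theta_c$ in which snapshots can be clustered and the history cannot. Wherever $\alpha$ crosses $\tau$, the overlap $Q$ jumps from zero to a positive value, although there are only two equal groups.

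For $c\lambda^2>1$, one observed snapshot already has $\rho>1$. Then $\Delta_L=0$ unless every observed snapshot lies within a bounded distance of the ends of $[1,L]$. Thus $\mathbb E\Delta_L^s\asymp(q\zeta^{-s})^L$, and

$$\alpha=\frac{\log(1/q)}{2\log(1/\eta)}.$$

This case has a direct explanation. The longest blackout lasts about $\log T/\log(1/q)$ steps, and names are lost once the correlation across it falls below $n^{-1/2}$. For $\theta_c<c\lambda^2<1$, barriers may contain observed snapshots as well, and (2) accounts for all their arrangements.

## V. Conclusions

When community strength fluctuates, a dynamic network has two detectability thresholds, and the mean signal determines neither. The strongest snapshots decide whether communities are ever visible. The exponent (2) decides how long a history can be labeled consistently, and a polynomial-time algorithm reaches that limit.

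One range of parameters remains open. If $\theta_t<\theta_c$ can occur but $\tilde\theta_t<\theta_c$ cannot, we have proved only Theorem 2(a). We expect (b) to hold there too, but Lemma 1 needs a quiet buffer to thin out its source. We also make no claim at $\tau=\alpha$.

Further directions include more than two groups, where a hard phase should alter which stretches count as islands. Another is strengths that are correlated or quasiperiodic in time, for which the operator (1) has a very different spectrum.
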